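\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}

\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\g}{\Gamma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Packing Weakly Negative Cycles]{Packing Weakly Negative Cycles in Signed Chordal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In correlation clustering, the maximum number $\nu$ of edge disjoint weakly negative cycles (cycles with exactly one negative edge) is a lower bound for the minimum number $D$ of disagreements. For general signed graphs, $D$ is not bounded by any function of $\nu$. We present a polynomial-time algorithm which, in every signed chordal graph, finds a packing of weakly negative cycles within an absolute constant factor of the fractional optimum. It follows that $D=\mathcal{O}(\nu\log(\nu+1))$ for signed chordal graphs, and we show that this order is best possible. If only the induced weakly negative cycles are required to be triangles, then the best possible bound is $D=\mathcal{O}(\nu^2)$. The main tool is a rounding theorem which sharpens a case of a theorem of Karp, Leighton, Rivest, Thompson, Vazirani and Vazirani.
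\end{abstract}

\maketitle

\section{Introduction}

A \emph{signed graph} $\g$ is a finite loopless graph whose edges are labelled positive or negative. A \emph{clustering} is a partition of its vertices into any number of clusters. A \emph{disagreement} is a positive edge between two clusters or a negative edge inside a cluster. \emph{Correlation clustering} asks for a clustering with the minimum number $D(\g)$ of disagreements. A cycle is \emph{weakly negative} if exactly one of its edges is negative. Such a cycle contains a disagreement of every clustering. Hence the maximum number $\nu(\g)$ of edge disjoint weakly negative cycles is a lower bound for $D(\g)$. We study how well this bound can be computed and how close it is to $D(\g)$.

Bansal, Blum and Chawla \cite{BBC} used edge disjoint weakly negative triangles to obtain the first constant-factor approximation for signed complete graphs. Demaine et al.\ \cite{DEFI} showed that the problem on general graphs is equivalent to minimum multicut. Under this equivalence, packings of weakly negative cycles become integer multiflows, and the lower bound can be very weak. In a grid example of Garg, Vazirani and Yannakakis \cite{GVY97} with $n$ vertices, we have $\nu=1$, while the maximum value $\nu^*$ of a fractional packing is of order $\sqrt n$. This is the largest possible order of $\nu^*/\nu$ \cite{CKS}.

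Better bounds are known for sparse graphs. Cornaz \cite{Cornaz} proved that $D=\nu$ if the underlying graph is series-parallel. The ratio $\nu^*/\nu$ is bounded by a constant if the underlying graph is planar \cite{GKS,HMMSV}, and it is $\mathcal{O}(r^3)$ if the positive edges form a graph of treewidth $r$ \cite{EMPR}. The equality $D=\nu^*$ is studied in \cite{Lange}, and the relation between $D$ and $\nu$ in \cite{GPZ}.

Our starting point is the paper of Parsaei-Majd \cite{PM}. It considers when $D=\nu$, and it gives a $2$-approximation for a class which includes the signed chordal graphs avoiding three forbidden subgraphs. It proposes signed chordal graphs without forbidden subgraphs as the next case to study. Chordal graphs have unbounded treewidth. For a chordal graph with $n$ vertices and clique number $\omega$, the results above give $\nu^*/\nu=\mathcal{O}(\min\{\omega^3,\sqrt n\})$, and we know of no better earlier bound.

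In this paper, we replace this bound by an absolute constant. Our results are the following.
\begin{itemize}
\item[(i).] In every signed chordal graph, one can find at least $\nu^*/5000$ edge disjoint weakly negative cycles in polynomial time (Theorem \ref{thm:main}). This is a constant-factor approximation for maximum edge disjoint paths, without congestion, when the supply edges and the demand edges together form a chordal graph.
\item[(ii).] Every signed chordal graph satisfies
$$\nu\leqslant D=\mathcal{O}\bigl(\nu\log(1+\min\{\nu,\omega\})\bigr),$$
and this order is attained by signed split graphs (Theorem \ref{thm:log}).
\item[(iii).] If all induced weakly negative cycles have length at most $\ell$, then $D\leqslant 5\ell\nu^2$. The exponent $2$ is best possible even for $\ell=3$ (Theorem \ref{thm:square}). So in (i) and (ii) it is not enough to exclude the long induced cycles that are weakly negative.
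\end{itemize}

The cycles of a fractional packing can be arbitrarily long, so we do not round them directly. We cut them into triangles and round one variable for each triangle with a chosen edge. Each such variable occurs in only three constraints. The rounding theorems of Beck and Fiala \cite{BF} and of Karp et al.\ \cite{KLRTVV} then give a packing with constant congestion. The grid example shows that, in general graphs, constant congestion is very far from edge disjointness. Our main step is a rounding theorem (Theorem \ref{thm:round}) which removes the last unit of congestion.

We allow parallel edges of the same sign. We write $G=(V,E)$ for the underlying simple graph of $\g$, and $w(e)\geqslant1$ for the number of copies of $e\in E$ in $\g$. The sets of positive and negative edges of $G$ are $E^+$ and $E^-$. We call $\g$ \emph{chordal} if every induced cycle of $G$ is a triangle. A \emph{fractional packing} assigns nonnegative numbers to the weakly negative cycles of $G$ so that the \emph{load} of each edge $e$, that is, the sum over the cycles containing $e$, is at most $w(e)$. Its value is the sum of all the numbers, and $\nu^*(\g)$ is the maximum value. Thus $\nu\leqslant\nu^*\leqslant D$. We write $\one$ for an all-ones vector.

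\begin{thm}[\cite{Davis}]\label{thm:davis}
A signed graph has a clustering without disagreements if and only if it has no weakly negative cycle.
\end{thm}

Consequently, $D(\g)$ is the minimum number of edges of $\g$ meeting all weakly negative cycles.

\section{An algorithm for packing weakly negative cycles}

For a cycle $C$ of $G$ and an edge $e$ of $C$, let $\chi(C,e)\in\mathbb{Z}^E$ be the vector which is $-1$ at $e$, is $+1$ at the other edges of $C$, and is $0$ elsewhere. It records that one connection between the ends of $e$ can be made by spending one connection for each other edge of $C$. Let $M$ be the matrix whose columns are the vectors $\chi(C,e)$ with $C$ \emph{induced}. Let $A$ and $B$ consist of the rows of $M$ indexed by $E^+$ and $E^-$, respectively. For a vector $x$ indexed by the columns, put
$$\operatorname{val}(x)=-\sum_{e\in E^-}(Mx)_e .$$
If $G$ is chordal, then the nonzero entries of every column are $+1,+1,-1$.

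\medskip
\textbf{Packing Algorithm:} Let $\g$ be a signed chordal graph.
\begin{itemize}
\item[(1).] Compute a maximum fractional packing. Cut its cycles into triangles to obtain a vector $x^*$ (Lemma \ref{lem:cut}).
\item[(2).] Round $x^*/50$ to an integer vector $X$ without decreasing $\operatorname{val}$ (Theorem \ref{thm:round}).
\item[(3).] Assemble the triangles counted by $X$ into paths joining the ends of negative edges (Lemmas \ref{lem:route} and \ref{lem:pack}).
\item[(4).] Discard the paths which contain a negative edge. For each $e\in E^-$, keep as many of its remaining paths as possible, up to $w(e)$, and close each of them with a copy of $e$.
\end{itemize}

\begin{exmp}\label{ex:square}
Let $v_1v_2v_3v_4$ be a weakly negative cycle with negative edge $v_1v_4$ and chord $v_1v_3$. Then
$$\chi(v_1v_2v_3v_4,\,v_1v_4)=\chi(v_1v_3v_4,\,v_1v_4)+\chi(v_1v_2v_3,\,v_1v_3).$$
The entries at the chord cancel, whatever its sign is. Step (1) forgets that the two triangles came from the same cycle, and step (3) may combine them with other triangles.

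Some loss in the rounding is unavoidable. If $\g$ is a positive $4$-cycle with two negative diagonals, then $\g$ is chordal, $\nu^*=2$ and $\nu=1$.
\end{exmp}

The first three lemmas hold for all signed graphs. The first one is the familiar fact that induced cycles generate all cycle inequalities; see \cite{CR}.

\begin{lem}\label{lem:cut}
For every cycle $C$ of $G$ and every edge $e$ of $C$, the vector $\chi(C,e)$ is a sum of at most $|C|-2$ columns of $M$. Consequently, there is a rational vector $x^*\geqslant0$, with sum of entries at most $|V|\nu^*$, such that $\operatorname{val}(x^*)=\nu^*$ and $|(Mx^*)_e|\leqslant w(e)$ for all $e\in E$.
\end{lem}

\begin{proof}
We use induction on $|C|$. If $C$ is induced, there is nothing to prove. Otherwise a chord $f$ divides $C$ into shorter cycles $C'$ and $C''$, where $e\in C'$ and $|C'|+|C''|=|C|+2$. Then $\chi(C,e)=\chi(C',e)+\chi(C'',f)$.

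Apply this to each cycle of a rational maximum fractional packing, with $e$ its negative edge, and add the results with the coefficients of the packing. For the resulting vector $x^*$, the entry $(Mx^*)_e$ is the load of $e$ if $e\in E^+$, and is minus the load of $e$ if $e\in E^-$.
\end{proof}

Let $d,u\in\mathbb{Z}_{\geqslant0}^E$. We say that the pair $(d,u)$ is \emph{routable} if we can choose, for every $e\in E$, a family of $d(e)$ paths of $G$ joining the ends of $e$, so that each edge $f$ lies on at most $u(f)$ paths in total.

\begin{lem}\label{lem:route}
If $X\geqslant0$ is an integer vector and $MX\leqslant u-d$, then $(d,u)$ is routable.
\end{lem}

\begin{proof}
We first prove a cancellation rule: if $(d',u')$ is routable and $d'(e),u'(e)\geqslant1$, then the pair stays routable when both $d'(e)$ and $u'(e)$ are decreased by one. Remove one of the paths $P$ chosen for $e$. If now fewer than $u'(e)$ paths contain $e$, we are done. Otherwise $P$ avoids $e$, and some remaining path $Q$ contains $e$. Replace $e$ in $Q$ by $P$, and shorten the resulting walk to a path. Then $e$ is used once less, and no edge is used more often than at the start.

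Now write $MX=p-q$, where $p\geqslant0$ and $q\geqslant0$ collect the contributions of the entries $+1$ and $-1$. For each column $\chi(C,e)$, take the path $C-e$ as many times as $X$ prescribes. This shows that $(q,p)$ is routable. By adding paths of length one, $(q+d,p+d)$ is routable. Since $p+d\leqslant q+u$, the pair $(q+d,q+u)$ is routable. Finally, cancel $q$.
\end{proof}

\begin{lem}\label{lem:pack}
Let $k\geqslant1$, and let $X\geqslant0$ be an integer vector such that $(MX)_e\leqslant w(e)$ for $e\in E^+$ and $-(MX)_e\leqslant k\,w(e)$ for $e\in E^-$. Then $\g$ has at least $\operatorname{val}(X)/k$ edge disjoint weakly negative cycles.
\end{lem}

\begin{proof}
For $e\in E^+$, put $d(e)=0$ and $u(e)=w(e)$. For $e\in E^-$, put
$$d(e)=\max\{0,-(MX)_e\},\qquad u(e)=\max\{0,(MX)_e\}.$$
By Lemma \ref{lem:route}, the pair $(d,u)$ is routable. At most $\sum_{e\in E^-}u(e)$ of the paths contain a negative edge. So at least
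$$\sum_{e\in E^-}\bigl(d(e)-u(e)\bigr)=\operatorname{val}(X)$$
paths have only positive edges. Each $e\in E^-$ has at most $k\,w(e)$ of them, so step (4) keeps at least a fraction $1/k$ of these paths. Every edge $e$ of $G$ lies on at most $w(e)$ of the resulting weakly negative cycles.
\end{proof}

It remains to carry out step (2). Karp et al.\ \cite{KLRTVV} proved the following. If in each column of a matrix $A$ the positive entries sum to at most $t$ and the negative entries sum to at least $-t$, then every vector $x$ has a rounding $X$ with $(AX)_i<(Ax)_i+t$ for all $i$. In our case $t=2$. For an integer vector $b$, this turns $Ax\leqslant b$ into $AX\leqslant b+\one$. If $\g$ is simple, we need the conclusion with $b=0$, and then the hypothesis allows no load on the positive edges. The next theorem shows that the same conclusion holds when the hypothesis is relaxed by a positive constant.

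\begin{thm}\label{thm:round}
Let $M$ be any matrix with entries in $\{0,1,-1\}$ and at most three nonzero entries in each column. Suppose that its rows are divided into two matrices $A$ and $B$, so that every column of $A$ has at most two entries $+1$ and at most one entry $-1$. Let $b$ be an integer vector, and let $c$ and $x$ be rational vectors with
$$Ax\leqslant b+\tfrac1{50}\one .$$
Then one can find in polynomial time a vector $X$, with $X_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ for all $j$, such that
$$c\cdot X\geqslant c\cdot x,\qquad AX\leqslant b+\one,\qquad \|BX-Bx\|_\infty\leqslant 99 .$$
\end{thm}

\begin{proof}
By subtracting integer parts and changing $b$ accordingly, we may assume that all entries of $x$ lie in $[0,1]$. We move a vector $y$, which is initially $x$, until it is integral. A variable $j$ is \emph{alive} if $0<y_j<1$. Only alive variables are changed.

For a row $i$ of $A$, let $P_i$ and $N_i$ be the sets of alive variables with entry $+1$ and $-1$, respectively, in that row. Put
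$$s_i=\sum_{j\in P_i}(1-y_j)+\sum_{j\in N_i}y_j,\qquad m_i=\sum_{j\in P_i\cup N_i}y_j .$$
The number $(Ay)_i+s_i$ is an integer. It is the value of row $i$ when all of $P_i$ is rounded up and all of $N_i$ is rounded down, so it is the largest possible final value of the row. Note that
\begin{equation}\label{eq:size}
s_i-m_i\leqslant|P_i|\leqslant s_i+m_i .
\end{equation}

Each row of $A$ is either \emph{open} or \emph{closed}, and at first all rows are open. We also maintain pairwise disjoint \emph{groups} of two or three alive variables, each with a distinguished \emph{centre}. At first there are no groups. An open row $i$ is \emph{light} if $|P_i|=2$, $m_i\leqslant0.3$, and neither member of $P_i$ belongs to a group. A row of $B$ is \emph{active} if it has nonzero entries at $100$ or more alive variables. While some variable is alive, we repeat the following steps.
\begin{itemize}
\item[(a).] Close every open row $i$ with $(Ay)_i+s_i\leqslant b_i+1$.
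\item[(b).] While there are two distinct light rows $i,i'$ and a variable $j\in P_i\cap P_{i'}$, close both rows and make $P_i\cup P_{i'}$ a group with centre $j$.
\item[(c).] Find a nonzero vector $z$, supported on the alive variables, such that $(Az)_i=0$ for every open row, $(Bz)_i=0$ for every active row, and $\sum_{j\in S}z_j=0$ for every group $S$. Choose its sign so that $c\cdot z\geqslant0$. Move $y$ in the direction $z$ until an alive variable reaches $0$ or $1$.
\item[(d).] Remove from the groups the variables which have reached $0$. Dissolve each group which has lost its centre or has only its centre left.
\end{itemize}

The sum of $y$ over a group is at most $0.6$ when the group is created, and it stays constant. In particular, no variable reaches $1$ while it is in a group. An open row keeps its initial value, which is at most $b_i+0.02$. After step (a), it also satisfies $(Ay)_i+s_i\geqslant b_i+2$. Hence, at the start of step (c),
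\begin{equation}\label{eq:slack}
s_i\geqslant1.98\quad\text{for every open row } i.
\end{equation}

\smallskip
\emph{Step (c) is always possible.} We show that there are fewer equations than alive variables. Give one token to every alive variable. Each alive variable $j$ makes the following payments.
\begin{itemize}
\item It pays $0.01$ to each active row of $B$ in which it has a nonzero entry.
\item It pays $\frac23y_j$ to the open row $i$ with $j\in N_i$, if there is one.
\item It pays $\frac12-\frac13y_j+\beta_{ij}$ to each open row $i$ with $j\in P_i$, where
$$\beta_{ij}=\begin{cases}\phantom{-}0.025&\text{if $j$ belongs to a group},\\ \phantom{-}0.005&\text{if row $i$ is light},\\ -0.015&\text{otherwise}.\end{cases}$$
\end{itemize}
In addition, the members of each group jointly pay $1$ to the equation of the group. All these amounts are positive.

We first check that every equation receives at least $1$. This is clear for groups and for active rows. An open row $i$ receives exactly
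$$\frac{s_i}2+\frac{m_i}6+\sum_{j\in P_i}\beta_{ij}.$$
If $m_i\leqslant0.3$, then $|P_i|\geqslant2$ by \eqref{eq:size} and \eqref{eq:slack}. So there are three cases.

Case (1): $m_i>0.3$. By \eqref{eq:size} and \eqref{eq:slack}, the row receives at least
$$0.485\,s_i+0.15\,m_i\geqslant0.485\cdot1.98+0.15\cdot0.3>1 .$$

Case (2): $m_i\leqslant0.3$ and $|P_i|=2$. Either the row is light, or a member of $P_i$ belongs to a group. In both situations $\sum_{j\in P_i}\beta_{ij}\geqslant0.01$. So the row receives at least $0.99+0.01=1$.

Case (3): $m_i\leqslant0.3$ and $|P_i|\geqslant3$. The members of $P_i$ alone pay at least $3\cdot0.485-0.1>1$.

Next we check that the total payment is less than the number of tokens. Let $j$ be an alive variable which is in no group. By step (b), there is at most one light row $i$ with $j\in P_i$. If column $j$ of $A$ has two entries $+1$, then column $j$ of $M$ has at most one further nonzero entry. Thus $j$ pays at most
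$$\bigl(1-\tfrac23y_j+0.005-0.015\bigr)+\max\bigl\{\tfrac23y_j,\,0.01\bigr\}<1 .$$
If column $j$ of $A$ has at most one entry $+1$, then $j$ pays at most
$$\bigl(\tfrac12-\tfrac13y_j+0.005\bigr)+\tfrac23y_j+0.03<1 .$$
Now let $S$ be a group. Both entries $+1$ of its centre in $A$ lie in closed rows. Every other member has at least one entry $+1$ in a closed row, and so at most one in an open row. Also, every member has at most two nonzero entries in $B$. Since $|S|\geqslant2$, the members of $S$ together pay at most
$$1+0.525\,(|S|-1)+\tfrac23\cdot0.6+0.02\,|S|=0.875+0.545\,|S|<|S| .$$
Therefore the homogeneous system in step (c) has fewer equations than unknowns, and $z$ exists.

\smallskip
\emph{The final vector is as required.} Each round decreases the number of alive variables. So the process ends with an integer vector $X$, and $c\cdot X\geqslant c\cdot x$. A row of $B$ changes only when at most $99$ of its variables are alive, so it changes by at most $99$. A row $i$ closed in step (a) satisfies $(AX)_i\leqslant b_i+1$.

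Let $i$ be a row closed in step (b). At that moment, \eqref{eq:size} gives
$$(Ay)_i+s_i\leqslant b_i+0.02+2.3 .$$
Since the left side is an integer, it is at most $b_i+2$. The set $P_i$ consisted of the centre and one other member of the new group. This group is eventually dissolved, and then either its centre or all of its other members have reached $0$. So one member of $P_i$ is rounded down, and $(AX)_i\leqslant b_i+1$.

Finally, by Cramer's rule we may take $z$ to be an integer vector of polynomial bit length. Each round multiplies a common denominator of $y$ by the absolute value of one entry of $z$. Hence the whole process takes polynomial time.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\g$ be a signed chordal graph. The Packing Algorithm runs in polynomial time and finds at least $\nu^*(\g)/5000$ edge disjoint weakly negative cycles.
\end{thm}

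\begin{proof}
Let $x=x^*/50$, where $x^*$ is given by Lemma \ref{lem:cut}, and put $b_e=w(e)-1$ for $e\in E^+$. Since $w(e)\geqslant1$, we have
$$(Ax)_e\leqslant \tfrac1{50}w(e)\leqslant b_e+\tfrac1{50}.$$
Since $G$ is chordal, Theorem \ref{thm:round} applies, with the objective $\operatorname{val}$. It gives an integer vector $X\geqslant0$ with $\operatorname{val}(X)\geqslant\nu^*/50$ and $(MX)_e\leqslant w(e)$ for $e\in E^+$. For $e\in E^-$, we have
$$-(MX)_e\leqslant\tfrac1{50}w(e)+99\leqslant100\,w(e).$$
By Lemma \ref{lem:pack} with $k=100$, we obtain at least $\nu^*/5000$ cycles.

A maximum fractional packing is a multicommodity flow, so one with polynomially many cycles can be found by linear programming. The matrix $M$ has at most $|V|^3$ columns, so the sum of the entries of $X$ is at most $|V|\nu^*+|V|^3$. This also bounds the number of cancellations in Lemma \ref{lem:route}. Hence all steps take polynomial time.
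\end{proof}

\begin{rem}
In the language of edge disjoint paths, the positive edges are the supply edges and the negative edges are the demands. A demand parallel to a supply edge is also covered by Theorem \ref{thm:main}. Indeed, replace it by a path of length two with one positive and one negative edge. This preserves chordality, $\nu$ and $\nu^*$.
\end{rem}

The same argument gives a condition for routing all demands, when each demand joins two adjacent vertices.

\begin{cor}\label{cor:all}
Let $G=(V,E)$ be a chordal graph and $d,u\in\mathbb{Z}^E_{\geqslant0}$. Suppose that $d(e)$ units of flow can be sent between the ends of each edge $e$, simultaneously and fractionally, with total flow at most $u(f)-\frac{49}{50}$ on each edge $f$. Then $(d,u)$ is routable.
\end{cor}

\begin{proof}
We may take the flow to be rational. Each flow path for $e$, other than $e$ itself, forms a cycle with $e$. By Lemma \ref{lem:cut}, there is $x\geqslant0$ such that $(Mx)_f$ is the total flow on $f$ minus $d(f)$. Apply Theorem \ref{thm:round} with $A=M$ and $b=u-d-\one$, and then Lemma \ref{lem:route}.
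\end{proof}

For longer induced cycles, the method still works if there are enough parallel edges. Here the argument of Beck and Fiala \cite{BF} is sufficient.

\begin{cor}\label{cor:holes}
Suppose that every induced cycle of $G$ has length at most $\ell$, and that $w(e)\geqslant q\geqslant\ell$ for all $e\in E$. Then $\nu\geqslant\bigl(1-\frac{\ell-1}q\bigr)\nu^*$.
\end{cor}

\begin{proof}
Let $x=\bigl(1-\frac{\ell-1}q\bigr)x^*$, so that $|(Mx)_e|\leqslant w(e)-\ell+1$ for all $e$. Round $x$ as in step (c) above, with the objective $\operatorname{val}$, imposing only the equations of the rows which contain more than $\ell$ alive variables. Each column has at most $\ell$ nonzero entries, so there are fewer such rows than alive variables. Every row changes by less than $\ell$. Hence the final integer vector satisfies $|(MX)_e|\leqslant w(e)$. Apply Lemma \ref{lem:pack} with $k=1$.
\end{proof}

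\section{Disagreements and the lower bound}

In this section, we compare $D$ with $\nu$.

\begin{rem}
In \cite{PM} it is stated that $D=\nu$ whenever any three weakly negative cycles which pairwise share an edge have an edge in common. This condition is not sufficient. In the wheel with five positive spokes and a negative rim, the weakly negative cycles are the five triangles. No three of them pairwise share an edge, but $\nu=2$ and $D=3$. We do not use that statement.
\end{rem}

The next lemma is the standard region growing argument of \cite{GVY96}. We include the proof because we need the logarithm to depend on $\nu^*$ only.

\begin{lem}\label{lem:region}
Every signed graph with $\nu^*\geqslant1$ satisfies $D\leqslant2\nu^*+8\nu^*\ln(8\nu^*)$.
\end{lem}

\begin{proof}
By linear programming duality, the edges of $\g$ have nonnegative lengths, with sum $\nu^*$, such that every weakly negative cycle has length at least $1$. We remove clusters one at a time. Choose a remaining vertex $v$, and measure distances along the remaining positive edges. Let $\delta(r)$ be the number of these edges which leave the ball of radius $r$ around $v$, and put $F(r)=\int_0^r\delta(s)\,ds$. Then $F(r)$ is at most the total length of the remaining positive edges with an end in this ball.

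We claim that $\delta(r)\leqslant8\ln(8\nu^*)F(r)$ for some $r<1/4$. This is clear if $\delta$ vanishes somewhere in $[0,1/4)$. Otherwise $F(1/8)\geqslant1/8$, and the claim follows from
$$\int_{1/8}^{1/4}\frac{\delta(r)}{F(r)}\,dr=\ln\frac{F(1/4)}{F(1/8)}\leqslant\ln(8\nu^*).$$
Remove the ball of radius $r$ as a cluster. The length of each edge is charged at most once, so in total at most $8\nu^*\ln(8\nu^*)$ positive edges are cut. The ends of a negative edge inside a cluster are joined by a positive path of length less than $1/2$. So this edge has length more than $1/2$, and there are at most $2\nu^*$ such edges.
\end{proof}

Recall that a \emph{split graph} is a graph whose vertices can be divided into a clique and an independent set. Every split graph is chordal.

\begin{thm}\label{thm:log}
There are absolute constants $C,c>0$ with the following properties.
\begin{itemize}
\item[(i).] Every signed chordal graph with clique number $\omega$ satisfies
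$$D\leqslant C\,\nu\log(1+\min\{\nu,\omega\}).$$
\item[(ii).] For arbitrarily large $k$, there is a simple signed split graph with $\nu\leqslant k$ and $D\geqslant c\,k\log k$.
\end{itemize}
\end{thm}

\begin{proof}
(i). If $\nu=0$, then $D=0$ by Theorem \ref{thm:davis}. Otherwise, Theorem \ref{thm:main} and Lemma \ref{lem:region} give $D=\mathcal{O}(\nu\log(1+\nu))$.

Friedrich et al.\ \cite{FIKMZ} proved that, in a graph of treewidth $r$ with arbitrary terminal pairs, the minimum multicut is at most $\mathcal{O}(\log(r+1))$ times the maximum fractional multiflow. As in \cite{DEFI}, replace each negative edge $uv$ of $\g$ by a pendant edge $uz$ and the terminal pair $\{z,v\}$, where $z$ is a new vertex. The resulting graph has treewidth less than $\omega$. Its minimum multicut is $D$, and its maximum fractional multiflow is $\nu^*$. So Theorem \ref{thm:main} also gives $D=\mathcal{O}(\nu\log(1+\omega))$.

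(ii). For arbitrarily large $n$, there is a cubic graph $H$ with $n$ vertices and girth $g=\Omega(\log n)$ \cite{ES}. Call two vertices of $H$ \emph{far} if their distance is at least $g/4$, and put $T=ng$. Start with a complete graph on $V(H)$ with arbitrary signs. For every edge of $H$, add $T$ vertices of the \emph{first kind}, each joined positively to both ends of the edge. For every far pair, add $nT$ vertices of the \emph{second kind}, each joined positively to one member of the pair and negatively to the other. The result is a simple signed split graph.

Consider a clustering. If a cluster contains a far pair, then there are at least $nT$ disagreements. Otherwise the vertices of $H$ in each cluster lie in a ball of radius less than $g/4$, so they induce a forest in $H$. Then at least $n/2$ of the $3n/2$ edges of $H$ join different clusters, and each of them causes at least $T$ disagreements. Thus $D\geqslant nT/2=n^2g/2$.

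Now consider edge disjoint weakly negative cycles. At most $n^2/2$ of them contain an edge of the clique. Any other one contains exactly one vertex of the second kind. It therefore joins a far pair through at least $g/4$ vertices of the first kind. There are $3nT/2$ such vertices, and each lies on at most one of the cycles. Hence $\nu\leqslant n^2/2+6nT/g\leqslant7n^2$. Take $k=7n^2$.
\end{proof}

Finally, we determine what happens when only the weakly negative induced cycles are restricted. Part (i) below, with $\ell=3$, applies in particular to the class considered in \cite{PM}, in which every induced cycle with at most one negative edge is a triangle. The example in part (ii) is a modification of the grid example of \cite{GVY97}.

\begin{thm}\label{thm:square}\leavevmode
\begin{itemize}
\item[(i).] If every induced weakly negative cycle of $\g$ has length at most $\ell$, then $D\leqslant5\ell\nu^2$.
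\item[(ii).] For every $k\geqslant2$, there is a simple signed graph whose induced weakly negative cycles are all triangles, with $\nu\leqslant5k$ and $D\geqslant\nu^*\geqslant k^2/2$.
\end{itemize}
\end{thm}

\begin{proof}
(i). A chord of a weakly negative cycle, of either sign, gives a shorter weakly negative cycle. So the vertex set of every weakly negative cycle contains an induced one. A maximal family of vertex disjoint induced weakly negative cycles therefore gives at most $\ell\nu$ vertices meeting all weakly negative cycles. By Theorem \ref{thm:davis}, it is enough to find, for each vertex $v$, at most $5\nu$ edges meeting all weakly negative cycles through $v$.

Let $F$ be a set of negative edges of $\g$. For $Y\subseteq V\setminus\{v\}$, let $t(Y)$ be the number of ends of edges of $F$ in $Y$, counted with multiplicity. Let $d^+(Y,Z)$ be the number of positive edges between disjoint sets $Y$ and $Z$, and put
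$$f(Y)=d^+(Y,V\setminus Y)-t(Y).$$
Choose $F$ maximal subject to $f\geqslant0$. By Menger's theorem, all ends of the edges of $F$ can be joined to $v$ by edge disjoint positive paths. Each edge of $F$, together with its two paths, contains a weakly negative cycle. Thus $|F|\leqslant\nu$.

The function $f$ is submodular and $f(\emptyset)=0$. So there is a set $S$ with $f(S)=0$ which contains every set on which $f$ vanishes. Let $Y_1,\ldots,Y_p$ be the maximal sets containing $S$ on which $f$ equals $1$, and put $Z_i=Y_i\setminus S$. The sets $Z_i$ are pairwise disjoint. Indeed, if $Z_i$ meets $Z_j$ with $i\neq j$, then $f(Y_i\cap Y_j)\geqslant1$, and submodularity gives $f(Y_i\cup Y_j)=1$, a contradiction. From $f(Y_i)-f(S)=1$ we obtain
$$d^+(Z_i,V\setminus Y_i)=1+q_i,\qquad\text{where } q_i=d^+(Z_i,S)+t(Z_i).$$
Exactly $t(S)\leqslant2|F|$ positive edges leave $S$, and so $\sum_iq_i\leqslant2|F|$. Delete $F$, the positive edges leaving $S$, and, for each $i$, all but one of the positive edges between $Z_i$ and $V\setminus Y_i$. At most $5\nu$ edges are deleted.

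Suppose that a weakly negative cycle through $v$ survives, and let $e\notin F$ be its negative edge. Its positive path contains $v$, so it avoids $S$. By the maximality of $F$, some set $Y\subseteq V\setminus\{v\}$ contains more than $f(Y)$ ends of $e$. Since $Y\not\subseteq S$, we have $f(Y)=1$, and $Y$ contains both ends. By submodularity $f(Y\cup S)=1$, so both ends lie in the same set $Z_i$. The positive path then uses two edges between $Z_i$ and $V\setminus Y_i$, which is impossible.

(ii). Put $N=k^2$. Place points $a_1,\ldots,a_N,b_1,\ldots,b_N$ in this order on a circle, so that no three of the segments $a_ib_i$ pass through one point. Regard these segments as a plane graph. Split each crossing into two adjacent vertices of degree three, preserving planarity. Each segment becomes a path, and each edge lies on at most two of these paths.

Divide $\{1,\ldots,N\}$ into consecutive blocks $I_1,\ldots,I_k$ of size $k$. For each $j$, add a vertex $u_j$ outside the circle, adjacent to all $a_i$ with $i\in I_j$. Call this plane graph $W$, and make all its edges positive. The vertices $u_1,\ldots,u_k,b_1,\ldots,b_N$ lie on its outer face in this order. For each $j$, add a vertex $z_j$ and $k$ internally disjoint positive paths of length two from $z_j$ to $u_j$. Join $z_j$ by negative edges to $u_j$ and to all $b_i$ with $i\in I_j$.

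The negative edge of a weakly negative cycle is incident with some $z_j$, and the positive path from $z_j$ reaches $u_j$ after two edges. So either the cycle is a triangle, or $z_ju_j$ is a chord of it. The $N$ segments extend to weakly negative cycles which use each edge at most twice. Hence $\nu^*\geqslant k^2/2$.

Consider edge disjoint weakly negative cycles. At most $k$ of them contain an edge $z_ju_j$. Each other one contains a path of $W$ from some $u_j$ to some $b_i$ with $i\in I_j$. We say that this path has \emph{type} $j$. Cut these paths at the vertices $u_1,\ldots,u_k$. All other vertices of $W$ have degree at most three, so the pieces are internally vertex disjoint. Replacing each piece by an edge gives an outerplanar multigraph, which has a tree decomposition with bags of size at most three. For each path, the bags which it meets form a subtree.

The ends of two paths of different types alternate on the outer face. So these paths share a vertex, which must be one of $u_1,\ldots,u_k$, and their subtrees intersect. An intersection graph of subtrees of a tree has no induced $4$-cycle. Hence at most one type has two disjoint subtrees. Discard the paths of that type, of which there are at most $k$. The remaining subtrees intersect pairwise, so they have a common bag. Each vertex of this bag lies on at most $k$ paths. Therefore $\nu\leqslant k+k+3k$.
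\end{proof}

\section{Conclusion}

We showed that weakly negative cycles in a signed chordal graph can be packed, in polynomial time, within an absolute constant factor of the fractional optimum, see Theorem \ref{thm:main}. As a result, the largest value of $D$ among signed chordal graphs with $\nu\leqslant k$ is $\mathcal{O}(k\log k)$, and this order is attained, see Theorem \ref{thm:log}. If only the induced weakly negative cycles are required to be triangles, then the order is $k^2$, see Theorem \ref{thm:square}.

Three questions remain open. First, we did not optimize the constant in Theorem \ref{thm:main}. By Example \ref{ex:square}, it cannot be smaller than $2$. Second, we do not know whether $\nu^*/\nu$ is bounded by a function of the length of a longest induced cycle when there are no parallel edges; compare Corollary \ref{cor:holes}. Third, for signed graphs in which every induced cycle with at most one negative edge is a triangle, our results place the worst value of $D$ between the orders $\nu\log\nu$ and $\nu^2$, and we do not know the correct order.

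\end{document}
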